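# How Accurate Must the Score Be? Minimax Rates for Sparse Single-Index Models with a Black-Box Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's identity recovers the index of a single-index model from the score of the covariates. When the score is replaced by an estimate with $L^2$ error $\phi$, existing guarantees, including those for transfer learning, contain a term proportional to $\phi$. We study whether this term is necessary for the least favourable score estimate of that accuracy. The index is $s$-sparse in $\mathbb R^d$, and the response and the estimated score are sub-Gaussian. The link has second moment at most one and average derivative at least $\mu_0$, with no smoothness or shape constraint. If the covariates have second moments bounded by a constant in every direction, the minimax squared error from $n$ observations has a sharp threshold. For every fixed $\phi<\mu_0$ it has order $\min\{1,s\ln(ed/s)/n\}$, as with the exact score. For $\phi\ge\mu_0$, no estimator improves on ignoring the data. Without the moment bound, the rate acquires an additive term $\phi^2$, already for Gaussian mixture covariates and Lipschitz links. We derive upper and lower bounds for transfer learning from these results. The estimator used below the threshold is not computationally efficient.

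*Keywords:* minimax lower bound, phase transition, score estimation, Stein's lemma, transfer learning

## 1 Introduction

Methods for estimating the index of a single-index model (SIM) usually rely on knowledge of either the link or the covariate distribution.

For twice differentiable links, Hristache et al. (2001) obtain root-$n$ rates under an unknown design. For monotone links, Balabdaoui et al. (2019) treat fixed dimension and Dai et al. (2021) treat sparse indices.

For Gaussian or elliptical covariates, the link can be essentially arbitrary (Li and Duan, 1989; Plan et al., 2017). Yang et al. (2017) use Stein's identity to extend this approach to designs with a known score. Härdle and Stoker (1989) estimate the score by kernels, under smoothness conditions that grow with the dimension.

Tian (2026a) allows the score to come from a generic learner, such as a neural network, with $L^2$ error $\phi$. The resulting bound on the squared index error has order $s\ln n/n+s\phi^2$, and it is the basis of a multi-source transfer method. The score error enters both the transfer rates and the definition of an informative source, and that paper identifies score estimation as the bottleneck of the approach. A similar term appears in the multi-index extension of Tian (2026b).

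For scalar functionals, the structure-agnostic lower bounds of Balakrishnan et al. (2023) show that products of black-box nuisance errors cannot be removed. Gu et al. (2026) and Gu (2026) reduce the effect of stochastic errors in partially linear models, while approximation errors remain in their optimal rates.

These results do not say whether an index estimator must pay for $\phi$. In this work we answer that question. Normalize the link to have second moment at most one, let $\mu_0$ be a lower bound on its average derivative, and put $\kappa_n=\min\{1,s\ln(ed/s)/n\}$. For a sub-Gaussian response and score estimate, the minimax squared error is as follows.

| Directional second moments of the covariates | Score error | Minimax squared error |
|---|---|---|
| Bounded by a constant | Any fixed $\phi<\mu_0$ | $\asymp\kappa_n$ |
| Bounded by a constant | $\phi\ge\mu_0$ | $1$, the risk of the zero vector |
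| Unrestricted | $0\le\phi\le1$ | $\asymp\kappa_n+\phi^2$ |

Under the moment bound, some information about the score is therefore indispensable, yet an inconsistent estimate gives the same rate as the exact score. The index theory of Tian (2026a) imposes no such bound, and there the $\phi^2$ term cannot be removed. To our knowledge, neither the threshold nor this lower bound was known.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors and $\widetilde{\mathbb E}$ for a sample average. The bound $\|X\|_{\psi_2}\le B$ means $\mathbb E\exp(X^2/B^2)\le2$. Let $\mathrm{cl}_A(t)=\max\{-A,\min(t,A)\}$. For unit vectors, $\varrho(a,b)=\min(\|a-b\|,\|a+b\|)$. Positive constants $c,C$ may change between lines and never depend on $n,s,d$.

## 2 Preliminaries

### 2.1 The Model

We observe $n\ge2$ independent copies of $(x,y)$, where
$$y=f(\alpha^\top x)+\epsilon .$$
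The unit vector $\alpha\in\mathbb R^d$ has at most $s$ nonzero entries, with $2\le s\le d$. The link $f$ is measurable. The noise is centered and independent of $x$. The density $p$ of $x$ is unknown, positive and continuously differentiable.

### 2.2 The Score and Stein's Identity

The score is $S=-\nabla\ln p$. When $S(x)$ and $f(\alpha^\top x)$ are square integrable,
$$\mathbb E\{yS(x)\}=\mu\alpha,\qquad \mu=\mathbb E\{f(\alpha^\top x)\,\alpha^\top S(x)\}.\tag{1}$$
Indeed, for $u\perp\alpha$, the derivative $\partial_up$ integrates to zero on almost every line parallel to $u$. For Lipschitz links, $\mu=\mathbb Ef'(\alpha^\top x)$, so we call $\mu$ the average derivative.

### 2.3 Score Estimates

We are given a Borel map $\widehat S:\mathbb R^d\to\mathbb R^d$ that can be evaluated anywhere. We treat it as fixed, as when it is trained on independent data.

**Assumption 1.** $\mathbb E\|\widehat S(x)-S(x)\|^2\le\phi^2$, where $0\le\phi\le1$.

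## 3 Methodology

Section 3.1 gives a plug-in estimator. Sections 3.2 and 3.3 construct an estimator from pairwise tests, following the principle of Le Cam (1973) and Birgé (2006). Its tuning constants $A,\eta,\delta$ are specified in Section 4.2.

### 3.1 The Truncated Moment Estimator

Keep the $s$ entries of $\widetilde{\mathbb E}\{y\widehat S(x)\}$ that are largest in absolute value, and normalize. Here and below, the zero vector is normalized to $e_1$.

### 3.2 Comparing Two Candidate Indices

Replace $y$ by $\mathrm{cl}_A(y)$ and set $\zeta=\delta^{106}$. Let $a\ne b$ be unit vectors with $a^\top b\ge0$. Define
$$\theta=\|a-b\|,\qquad z=a^\top x,\qquad w=(b-a)^\top x/\theta ,$$
so that $b^\top x=z+\theta w$. Let $x_\perp$ be the component of $x$ orthogonal to $a$ and $b$. We combine two statistics.

#### 3.2.1 The Rectangle Statistic

Cut the $z$-axis into bins of length $\zeta\theta$, and let $\widehat G(z)$ be the average response in the bin containing $z$. Let $\mathcal D$ consist of the sets $\{z\in I,w\in I'\}$, where $I,I'$ are intervals and $I\subseteq[-\delta^{-49},\delta^{-49}]$. Put
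$$\widehat\Lambda=\sup_{D\in\mathcal D}\big|\widetilde{\mathbb E}[\{y-\widehat G(z)\}1_D]\big| .$$
Residual processes of this kind are used for model checking by Stute and Zhu (2005). This statistic does not use $\widehat S$. It detects the part of the link that survives smoothing at a scale proportional to $\theta$.

#### 3.2.2 The Sector Statistic

For each value of $x_\perp$, cut the $(z,w)$-plane into squares using the grid $\delta^2\mathbb Z^2$. Call these squares cells. Let $T$ act on each cell by multiplying the Fourier coefficient at $\xi\in2\pi\delta^{-2}\mathbb Z^2$ by
$$\{1-k(\delta^4\xi_2)\}\,1\{|\xi_2|>\theta|\xi_1|/2\},\qquad k(t)=\frac{\sin^2(t/2)}{(t/2)^2}.\tag{2}$$
Define
$$g=\mathrm{cl}_{1/\delta}(b^\top\widehat S),\qquad g^*=\mathrm{cl}_{1/\delta}(Tg),\qquad \widehat\Gamma=|\widetilde{\mathbb E}\{yg^*(x)\}| .$$
The high frequencies of a function of $b^\top x$ lie essentially inside the sector in (2), and those of a function of $a^\top x$ lie outside it. A rapidly varying link then produces a gap of constant size, which is why constant score accuracy suffices.

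We say that $b$ *beats* $a$ if $\delta^{-105}\widehat\Lambda/\theta+\widehat\Gamma>\eta/2$. Otherwise $a$ beats $b$.

### 3.3 The Tournament Estimator

**Algorithm 1.** *Input:* the sample, $\widehat S$, and a finite set $\mathcal N$ of unit vectors.

1. On the first half of the sample, compare each pair in $\mathcal N$ with $\varrho(a,b)>0$ once, changing the sign of $b$ if $a^\top b<0$.
2. Let $r(a)$ be the largest $\varrho(a,b)$ over those $b$ that beat $a$, or zero if there are none. Choose $\widehat a\in\arg\min_{\mathcal N}r$.
3. On the second half, with the original responses, compute $\widetilde{\mathbb E}\{y\,\widehat a^\top\widehat S(x)\}$. Return $\widehat\alpha=\widehat a$ if it is nonnegative, and $\widehat\alpha=-\widehat a$ otherwise.

## 4 Theoretical Analysis

Section 4.1 defines the minimax risk, and Section 4.2 analyzes Algorithm 1. Sections 4.3 and 4.4 contain the main theorems, which Section 4.5 applies to transfer learning. The proofs are in the Supplement.

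### 4.1 Assumptions and the Minimax Risk

Fix $0<\mu_0\le1/3$ and $B\ge B_0$, where $B_0$ is a sufficiently large absolute constant. Let $R\in[1,\infty]$.

**Assumption 2.** $\mathbb Ef(\alpha^\top x)^2\le1$ and $\mu\ge\mu_0$.

**Assumption 3.** $\|y\|_{\psi_2}\le B$, and $\|u^\top\widehat S(x)\|_{\psi_2}\le B$ for every unit vector $u$.

**Assumption 4.** $\mathbb E(u^\top x)^2\le R^2$ for every unit vector $u$.

Assumptions 1–3 correspond to Assumptions 1 and 4–6 of Tian (2026a) with sub-Gaussian noise. We require sub-Gaussianity of $\widehat S$ in every direction, whereas that paper requires it coordinatewise. Assumption 4 is void when $R=\infty$.

Let $\mathcal P(\widehat S,\phi,R)$ be the set of models satisfying Assumptions 1–4, and define
$$\mathcal R(\phi,R)=\sup_{\widehat S}\ \inf_{\widehat\alpha}\ \sup_{\mathcal P(\widehat S,\phi,R)}\mathbb E\|\widehat\alpha-\alpha\|^2 .$$
Estimators take values in $\mathbb R^d$. They may depend on $\widehat S$ and on the constants defining the class.

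### 4.2 Properties of the Tournament Estimator

In this subsection, Assumptions 1–4 hold with $R<\infty$ and $\phi<\mu_0$. Set $\eta=(\mu_0-\phi)/2$ and $A=6B^3/\eta$. Constants depend only on $B,R,\eta$, and $\delta$ is sufficiently small in terms of these quantities.

**Lemma 1.** The clipped response has conditional mean $\widetilde f(\alpha^\top x)$ for a link with $|\widetilde f|\le A$, whose average derivative satisfies
$$|\widetilde\mu|\ge\phi\,\{\mathbb E\widetilde f(\alpha^\top x)^2\}^{1/2}+\eta.\tag{3}$$

In Propositions 1–3 we write $y,f,\mu$ for the clipped quantities and use (3) in place of Assumption 2. Condition (3) is preserved when we change the sign of $\alpha$ and reflect the link. Consider the hypotheses
$$H_a:\|\alpha-a\|\le\zeta\theta,\qquad H_b:\|\alpha-b\|\le\zeta\theta .$$
Let $G,\Lambda,\Gamma$ be the population versions of $\widehat G,\widehat\Lambda,\widehat\Gamma$. With $V$ having density $(1-|v|)_+$, put
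$$f_*(t)=\mathbb Ef(t+\theta\delta^4V),\qquad \nu=\mathbb E\{f_*(\alpha^\top x)\,b^\top S(x)\}.$$
Thus $\nu$ measures the signal remaining after smoothing. In the next two propositions, $C$ does not depend on $\delta$.

**Proposition 1.** Under $H_a$, $\delta^{-105}\Lambda/\theta\le C\delta$. Under $H_b$, $\delta^{-105}\Lambda/\theta\ge|\nu|-C\delta$.

**Proposition 2.** Under $H_a$, $\Gamma\le C\delta$. Under $H_b$, $\Gamma\ge\eta-|\nu|-C\delta$.

The unknown $|\nu|$ cancels when the bounds are added. We now fix $\delta$.

**Proposition 3.** If $n\theta^2\ge C$, then $a$ wins under $H_a$ and $b$ wins under $H_b$, each with probability at least $1-\exp(-cn\theta^2)$.

**Proposition 4.** Let $t_0\ge n^{-1/2}$. Suppose that each $\varrho$-ball of radius $t\ge t_0$ contains at most $\exp(5nt_0t)$ points of $\mathcal N$. Then Algorithm 1 satisfies
$$\mathbb E\|\widehat\alpha-\alpha\|^2\le C\Big(t_0^2+\min_{a\in\mathcal N}\|a-\alpha\|^2\Big).$$

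### 4.3 The Threshold under Bounded Second Moments

**Theorem 1.** Let $1\le R<\infty$.

(a) If $\phi<\mu_0$, then $c\kappa_n\le\mathcal R(\phi,R)\le C\kappa_n$. Here $c$ is absolute and $C$ depends only on $B$, $R$ and $\mu_0-\phi$.

(b) If $\phi\ge\mu_0$, then $\mathcal R(\phi,R)=1$ for every $n$. This holds with $\widehat S(x)=x$ and standard normal noise.

**Remark 1.** The truncated moment estimator does not achieve (a). For $x\sim N(0,I)$, $f(t)=t$, $\alpha=e_1$ and $\widehat S(x)=x+\phi x_1e_2$, it converges to the direction of $e_1+\phi e_2$. An estimator that ignores $\widehat S$ also fails, because each model used in (b) belongs to $\mathcal P(S,0,R)$ for its own score $S$.

**Remark 2.** The links in (b) are smooth, but their slopes are not uniformly bounded. The index theory of Tian (2026a) allows such links. Part (b) makes no claim about classes with a fixed Lipschitz constant.

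### 4.4 The Risk for Widely Spread Covariates

**Theorem 2.** For every $R\in[1,\infty]$ and $\phi\in[0,1]$,
$$c\left[\kappa_n+\min\left\{\phi^2,\frac{R}{n^2\sqrt{\ln(eR)}}\right\}\right]\le\mathcal R(\phi,R)\le C(\kappa_n+\phi^2),$$
where $c$ is absolute, $C$ depends only on $B,\mu_0$, and the minimum is $\phi^2$ when $R=\infty$. In particular, $\mathcal R(\phi,\infty)\asymp\kappa_n+\phi^2$.

The truncated moment estimator attains the upper bound. The lower bound uses only finite mixtures of identity-covariance Gaussians, standard normal noise, and smooth links with an absolute Lipschitz constant.

**Remark 3.** Without a moment bound on $x$, the term $s\phi^2$ of Tian (2026a) can thus be reduced to $\phi^2$ and no further. The reduction is routine. The lower bound comes from hiding incidental parameters, in the sense of Neyman and Scott (1948), in the mixture components.

### 4.5 Consequences for Transfer Learning

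Consider independent samples from a target domain $0$ and sources $1,\dots,K$. Domain $i$ has its own design, link and score estimate, and belongs to $\mathcal P(\widehat S_i,\phi,R)$. The target has $n_0\ge2$ observations, and each source has at least $n_*\ge2$. For a known $h$, suppose that $\|\alpha_i-\alpha_0\|_1\le h$ for at least one source, whose identity is unknown.

**Corollary 1.** (a) Let $R<\infty$ and $\phi<\mu_0$. There is a procedure in which each source sends one $s$-sparse unit vector and
$$\mathbb E\|\widehat\alpha_0-\alpha_0\|^2\le C\left[\frac{s\ln(ed/s)}{n_*}+\min\left\{h^2,h\sqrt{\frac{\ln d}{n_0}}\right\}+\frac{\ln K}{n_0}\right],$$
where $C$ depends only on $B$, $R$ and $\mu_0-\phi$.

(b) Let $R=\infty$. For any $K$ and any sample sizes, there are score estimates for which the minimax risk is at least $c\phi^2$, even if all indices coincide and the raw data are pooled. If instead the source indices are revealed exactly, the corresponding lower bound is $c\min(h,\phi)^2$.

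**Remark 4.** For one large source, the squared error bound of Tian (2026a, Remark 1) has order $\sqrt s\,h\{\sqrt{\ln n_0/n_0}+\phi\}$. Under our assumptions, (a) removes both $\sqrt s$ and $\phi$. Its contrast term is the one known from linear regression (Li et al., 2022).

## 5 Discussions

### 5.1 On the Black-Box Formulation

Our lower bounds concern what follows from an accuracy guarantee for $\widehat S$. They do not assert that a particular learner produces the least favourable estimate.

### 5.2 On the Spread of the Covariates

Below the threshold, the score error does not affect the rate when $R$ is constant. It enters in full once $R/\sqrt{\ln(eR)}\ge n^2\phi^2$. We have not determined the risk between these regimes.

### 5.3 On Computation

Algorithm 1 searches an exponentially large set, and its constants are very large. Whether a polynomial-time estimator attains Theorem 1(a) remains open.

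## Supplement: Proofs

Assumptions 1 and 3 give $\mathbb E(u^\top S)^2\le(B+1)^2$ for unit $u$. We use this bound throughout.

In the coordinates of Section 3.2, $x=zv_1+wv_2+x_\perp$, where
$$v_1=\frac{a+b}{1+a^\top b},\qquad v_2=\frac{b-a}{\theta}+\frac\theta2v_1 .$$
Both vectors have norm at most $\sqrt2$. Also $a^\top v_1=b^\top v_1=1$, $a^\top v_2=0$ and $b^\top v_2=\theta\le\sqrt2$.

Let $P$ be the density of $(z,w)$ and $q$ the density of $z$. Both are in $W^{1,1}$ and locally bounded away from zero. Since $-\nabla P/P=\mathbb E\{(v_1^\top S,v_2^\top S)\mid z,w\}$, the inequalities of Jensen, Cauchy–Schwarz and Chebyshev give, for $R<\infty$,
$$\iint\frac{\|\nabla P\|^2}{P}\le C,\qquad q(t)\le\int_{|z|\ge|t|}|q'|\le C\min(1,|t|^{-1}).\tag{4}$$

### I.1 Proof of Lemma 1

Take $\widetilde f(t)=\mathbb E\,\mathrm{cl}_A\{f(t)+\epsilon\}$. Its $L^2$ distance from $f$ is at most $(\mathbb Ey^4)^{1/2}/A\le2B^2/A$. Hence
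$$\widetilde\mu-\phi(\mathbb E\widetilde f^2)^{1/2}\ge2\eta-2B^2(B+2)/A\ge\eta.\qquad\square$$

### I.2 Proof of Proposition 1

We first show that a small rotation of the index has a small effect on certain averages, however rough the link is.

**Lemma 2.** Let $D$ be an intersection of at most four half-spaces. Let $m$ be weakly differentiable, with $|m|\le1$ and $\mathbb E\|\nabla m\|^2\le C$. For unit vectors $\alpha,\alpha'$,
$$\big|\mathbb E[\{f(\alpha^\top x)-f(\alpha'^\top x)\}\,m1_D]\big|\le C\|\alpha-\alpha'\| .$$

*Proof.* Let $u_1,u_2$ be an orthonormal basis of a plane containing $\alpha,\alpha'$. The field $J(x)=(u_1^\top x)u_2-(u_2^\top x)u_1$ generates the rotations of this plane. The angle between $\alpha$ and $\alpha'$ is at most $2\|\alpha-\alpha'\|$. Rotating the variable of integration gives, for integrable and weakly differentiable $H$,
$$\Big|\int\{f(\alpha^\top x)-f(\alpha'^\top x)\}H\Big|\le2A\|\alpha-\alpha'\|\int|J^\top\nabla H| .$$
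Take $H=mp\prod_l\chi(\omega_l^\top x-c_l)$. Here the half-spaces are $\{\omega_l^\top x\ge c_l\}$ with $\|\omega_l\|=1$, and $\chi$ increases smoothly from $0$ to $1$.

The terms containing $\nabla m$ and $\nabla p$ are bounded by Cauchy–Schwarz. Each remaining term is at most
$$\int\chi'(\omega_l^\top x-c_l)\|J\|p\le\int\big|\partial_{\omega_l}(\|J\|p)\big|\le1+\mathbb E(\|J\|\,|\omega_l^\top S|)\le C .$$
Let $\chi$ tend to a step function. $\square$

**The bound under $H_a$.** Fix $D=\{z\in I,w\in I'\}$. Put $q_1(z)=\int_{I'}P\,dw$ and $m=q_1/q$. Then $\mathbb P(D\mid z)=1_Im$ and $|m'|\le2\mathbb E(|v_1^\top S|\mid z)$.

Let $\overline m_D$ be the probability of $D$ given the bin. On each bin, $1_Iq_1-\overline m_Dq$ has integral zero. Its $L^1$ norm there is therefore at most $\zeta\theta$ times its variation there. The total variations of $1_Iq_1$ and $q$ are bounded, so $\mathbb E|1_Im-\overline m_D|\le C\zeta\theta$. Consequently,
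$$\mathbb E\{(y-G)1_D\}=\mathbb E\{y(1_D-\overline m_D)\}=\mathbb E\{f(\alpha^\top x)(1_D-1_Im)\}+O(\zeta\theta).$$
The last expectation vanishes if $\alpha$ is replaced by $a$. Lemma 2 gives $\Lambda\le C\zeta\theta$, as required.

**The bound under $H_b$.** By Lemma 2,
$$\Lambda':=\sup_{D\in\mathcal D}\big|\mathbb E[\{f(z+\theta w)-G(z)\}1_D]\big|\le\Lambda+C\zeta\theta .$$
Let $\overline f_\rho(t)$ be the average of $f$ over $[t-\theta\rho,t+\theta\rho]$. Steps 1–3 prove that, for $\delta^8\le\rho\le\delta^4$,
$$\big|\mathbb E\{\overline f_\rho(b^\top x)\,b^\top S\}\big|\le C\rho+C\rho^{-13}\Lambda'/\theta.\tag{5}$$

*Step 1: a discrete score.* Set $L=\lceil1/\rho\rceil$, $r=\rho/L\in[\rho^2/2,\rho^2]$ and $\lambda=\rho^3$. For $I_j=[jr,(j+1)r)$, $j\in\mathbb Z$, define
$$p_j(z)=\int_{I_j}P\,dw,\qquad i_j(z)=\int_{I_j}\frac{(\partial_zP)^2}{P}\,dw .$$
Then
$$|p_j'|\le\int_{I_j}|\partial_zP|\,dw\le\sqrt{p_ji_j},\qquad\sum_j\int p_j=1,\qquad\sum_j\int i_j\le C.\tag{6}$$
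Put
$$\psi_j=(\sqrt{p_j}-\lambda)_+,\qquad m_j=\psi_j\psi_{j+L},\qquad Q_j=\frac{m_{j-L}-m_j}{p_j},$$
and let $Q(z,w)=Q_j(z)$ for $w\in I_j$. Geometric means play a similar balancing role in Zanella (2020).

Only finitely many $\psi_j$ are nonzero, since $\sum_j\sup p_j\le\sum_j\int|p_j'|<\infty$. The sum $\sum_jQ_jp_j$ telescopes to zero, so $\mathbb E\{G(z)Q\}=0$.

By (4) and (6), $m_j\le C$ and $\sum_j\int|m_j'|\le C$. As $Q_j$ vanishes unless $p_j>\lambda^2$, it follows that $\sum_j\int|Q_j'|\le C\lambda^{-4}$. By (4), $Q_j$ also vanishes for $|z|\ge C\lambda^{-2}$, and $C\lambda^{-2}\le\delta^{-49}$. Hence
$$Q_j(z)=-\int Q_j'(t)\,1\{-\delta^{-49}\le z\le t\}\,dt .$$
This expresses $Q$ through indicators of sets in $\mathcal D$, and gives
$$|\mathbb E\{f(z+\theta w)Q\}|\le C\rho^{-12}\Lambda'.\tag{7}$$

*Step 2: summation by parts.* Replace $f(z+\theta w)$ by $f(z+\theta jr)$ for $w\in I_j$. After a translation in $z$, the resulting change in the expectation in (7) is at most
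$$A\theta r\sum_j\iint_{w\in I_j}|\partial_z(Q_jP)|\le2A\theta r\sum_j\int\Big\{|m_j'|+(m_{j-L}+m_j)\sqrt{i_j/p_j}\Big\}\le C\theta r .$$
The last inequality uses $m_j\le\sqrt{p_jp_{j+L}}$ and (6).

Let $H(t)$ be the average of $f$ over $[t,t+\theta\rho]$, so that $\theta\rho H'(t)=f(t+\theta\rho)-f(t)$ almost everywhere. Summing by parts in $j$ and integrating by parts in $z$,
$$\frac{\mathbb E\{f(z+\theta w)Q\}}{\theta\rho}=-\sum_j\int H(z+\theta jr)\,m_j'(z)\,dz+O(\rho).\tag{8}$$

*Step 3: recovering the score.* Considering $p_j>\lambda^2$ and $p_j\le\lambda^2$ separately gives
$$|\psi_j'\psi_{j+L}-p_j'/2|\le\tfrac12\sqrt{i_j}\,\big\{\min(\lambda,\sqrt{p_j})+|\sqrt{p_j}-\sqrt{p_{j+L}}|\big\}.$$
The same holds with $j$ and $j+L$ exchanged. By (4),
$$\sum_j\int(\sqrt{p_j}-\sqrt{p_{j+L}})^2\le\iint\{\sqrt{P(z,w)}-\sqrt{P(z,w+\rho)}\}^2\le C\rho^2 .$$
Splitting at $|z|,|w|\le1/\rho$ and using Assumption 4,
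$$\sum_j\int\min(\lambda^2,p_j)\le\frac{C\lambda^2}{\rho^2r}+2R^2\rho^2\le C\rho^2 .$$
Cauchy–Schwarz now yields $\sum_j\int|m_j'-(p_j'+p_{j+L}')/2|\le C\rho$.

Since $\{H(t)+H(t-\theta\rho)\}/2=\overline f_\rho(t)$, the right side of (8) equals
$$-\sum_j\int\overline f_\rho(z+\theta jr)\,p_j'\,dz+O(\rho)=\mathbb E\{\overline f_\rho(b^\top x)\,v_1^\top S\}+O(\rho).$$
Here we used that $\overline f_\rho$ is $A/(\theta\rho)$-Lipschitz and $r\le\rho^2$. Because $v_1-b\perp b$, identity (1) lets us replace $v_1$ by $b$. Together with (7), this proves (5).

*Step 4: conclusion.* We have $f_*=\int_0^12t\,\overline f_{t\delta^4}\,dt$. Apply (5) for $t\ge\delta^4$. The remaining values of $t$ contribute $O(\delta^8)$. Since $f_*$ is $2A/(\theta\delta^4)$-Lipschitz, replacing its argument $b^\top x$ by $\alpha^\top x$ costs $O(\zeta/\delta^4)$. Therefore
$$|\nu|\le C\delta+C\delta^{-104}(\Lambda/\theta+\zeta)\le C\delta+\delta^{-105}\Lambda/\theta.\qquad\square$$

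### I.3 Proof of Proposition 2

Let $\overline p$ be the average of $p$ over each cell. The inequality $\int|p(x+v)-p(x)|\,dx\le\mathbb E|v^\top S|$ implies
$$\int|p-\overline p|\le C\delta^2.\tag{9}$$
Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\overline p}$ for the inner product and norm of $L^2(\overline p)$. The density $\overline p$ is constant on cells, and the multiplier (2) is even with values in $[0,1]$. Hence $T$ is a self-adjoint contraction on this space.

Put $F(x)=f(\alpha^\top x)$. By (9), $\|g\|_{\overline p}\le C$. Using (9) again, together with $|t-\mathrm{cl}_{1/\delta}(t)|\le\delta t^2$,
$$\mathbb E(yg^*)=\langle F,Tg\rangle+O(\delta)=\langle TF,g\rangle+O(\delta).\tag{10}$$

On a cell, $F$ is a function of $z+\gamma w$, where $\gamma=\alpha^\top v_2/\alpha^\top v_1$. Under $H_a$ we have $|\gamma|\le\theta/4$, and under $H_b$ we have $|\gamma-\theta|\le\theta/4$.

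For $|t|\le\delta^4$, periodic translation by $(-\gamma t,t)$ changes $F$ on at most a fraction $3\delta^2$ of the cell. Let $F_\xi$ be the Fourier coefficients of $F$ for the uniform probability measure on the cell. Parseval's identity gives
$$\sum_\xi|F_\xi|^2\,|e^{it(\xi_2-\gamma\xi_1)}-1|^2\le C\delta^2 .$$
Averaging over $t\in[-\delta^4,\delta^4]$,
$$\sum_\xi|F_\xi|^2\min\{1,\delta^8(\xi_2-\gamma\xi_1)^2\}\le C\delta^2.\tag{11}$$
Note also that $0\le1-k(t)\le\min(1,|t|)$.

**Under $H_a$,** every frequency inside the sector satisfies $|\xi_2|\le2|\xi_2-\gamma\xi_1|$. Thus (11) gives $\|TF\|_{\overline p}\le C\delta$, and (10) gives $\Gamma\le C\delta$.

**Under $H_b$,** the same inequality holds for every frequency outside the sector. Thus $\|TF-T_0F\|_{\overline p}\le C\delta$, where $T_0$ has multiplier $1-k(\delta^4\xi_2)$.

The function $k$ is the characteristic function of $V$. Outside a fraction $2\delta^2$ of each cell, therefore,
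$$T_0F(x)=f(\alpha^\top x)-\mathbb E_Vf\{\alpha^\top x+\delta^4(\alpha^\top v_2)V\}.$$
Since $\alpha^\top v_2/\theta=1+O(\zeta)$, the laws of $(\alpha^\top v_2)V$ and $\theta V$ differ by $O(\zeta)$ in total variation. With $W=(f-f_*)(\alpha^\top x)$, we obtain $\|TF-W\|_{\overline p}\le C\delta$.

Combining this with (9), (10) and the contraction property gives
$$\mathbb E(yg^*)=\mathbb E(W\,b^\top\widehat S)+O(\delta),\qquad(\mathbb EW^2)^{1/2}\le(\mathbb EF^2)^{1/2}+C\delta .$$
By (1), $\mathbb E(W\,b^\top S)=\mu\,b^\top\alpha-\nu$, and $b^\top\alpha\ge1-\zeta^2$. Assumption 1 and (3) now give
$$\Gamma\ge|\mu|-\phi(\mathbb EF^2)^{1/2}-|\nu|-C\delta\ge\eta-|\nu|-C\delta.\qquad\square$$

### I.4 Proof of Proposition 3

We use a standard empirical process bound (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Take indicators from a class of bounded VC dimension, multiplied by one bounded function. The expected supremum of $|\widetilde{\mathbb E}-\mathbb E|$ over this class, from $m$ observations, is $O(m^{-1/2})$. By the bounded differences inequality, $\sqrt m$ times this supremum has bounded $\psi_2$ norm.

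Residuals sum to zero within bins, so
$$\widetilde{\mathbb E}\{(y-\widehat G)1_D\}=\widetilde{\mathbb E}\{(y-G)(1_D-\overline m_D)\}-\widetilde{\mathbb E}\{(\widehat G-G)(1_D-\overline m_D)\}.$$

The first term has mean $\mathbb E\{(y-G)1_D\}$. Write $\overline m_D$ as the conditional mean of $1_D(x')$, where $x'$ is a fresh draw from the same bin. Jensen's inequality and the VC bound show that the expected uniform deviation is $O(n^{-1/2})$. By bounded differences, for $n\theta^2\ge C$ this deviation exceeds $\zeta\theta$ with probability at most $e^{-cn\theta^2}$.

The second term is at most $n^{-1}\sum_jU_jV_j$ in absolute value. The sum runs over the at most $C/\theta$ nonempty bins meeting $[-\delta^{-49},\delta^{-49}]$. If bin $j$ contains $n_j$ observations,
$$U_j=\sqrt{n_j}\,|\widehat G_j-G_j|,\qquad V_j=n_j^{-1/2}\sup_D\Big|\sum_{i\in\text{bin }j}\{1_D(x_i)-\overline m_D\}\Big| .$$
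Given the bin labels, the pairs $(U_j,V_j)$ are independent and their entries have bounded $\psi_2$ norms. Hence the conditional mean of $\exp(cU_jV_j)$ is at most $2$. The second term therefore exceeds $\zeta\theta$ with probability at most $2^{C/\theta}e^{-cn\theta}$, which is at most $e^{-cn\theta/2}$ when $n\theta^2$ is large enough.

Finally, Hoeffding's inequality gives $|\widehat\Gamma-\Gamma|\le\delta$ except with probability $2e^{-cn}$. Outside these three events, Propositions 1 and 2 show that the test statistic is at most $C\delta$ under $H_a$ and at least $\eta-C\delta$ under $H_b$. This last constant does not depend on $\delta$, so we may fix $\delta$ with $C\delta<\eta/2$. $\square$

### I.5 Proof of Proposition 4

Let $a^*\in\mathcal N$ be closest to $\alpha$, at distance $\Delta$. If $\varrho(\widehat a,a^*)\ge t>0$, then one of these points beats the other. Since $r(\widehat a)\le r(a^*)$, either outcome gives $r(a^*)\ge t$.

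For $t\ge C(t_0+\Delta)$, Proposition 3 applies to $a^*$ and each candidate at distance at least $t$, after any necessary sign changes. A union bound over dyadic shells gives
$$\mathbb P\{\varrho(\widehat a,a^*)\ge t\}\le\sum_{j\ge0}\exp(5nt_02^{j+1}t-cn4^jt^2)\le2e^{-cnt^2/2}.$$
Integration yields $\mathbb E\varrho(\widehat a,\alpha)^2\le C(t_0^2+\Delta^2)$.

Given $\widehat a$, the statistic in Step 3 of Algorithm 1 has mean within $\phi$ of $\mu\,\widehat a^\top\alpha$, and variance at most $C/n$. If $\varrho(\widehat a,\alpha)^2\le2\eta$, then $\mu|\widehat a^\top\alpha|-\phi\ge\eta$. By the inequalities of Chebyshev and Markov, the sign is wrong with probability at most $C/n+\mathbb E\varrho(\widehat a,\alpha)^2/(2\eta)$. The loss never exceeds $4$, and the claim follows. $\square$

### I.6 Proof of Theorem 1

**Upper bound in (a).** We may assume $\kappa_n<1$. Put $t_0=\sqrt{\kappa_n}$. For each support of size $s$, choose a maximal $t_0$-separated set of unit vectors, and let $\mathcal N$ be the union of these sets. Every admissible index is within $t_0$ of $\mathcal N$. By volume comparison, a $\varrho$-ball of radius $t\ge t_0$ contains at most
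$$2\binom ds(3t/t_0)^s\le\exp(5nt_0t)$$
points of $\mathcal N$. Apply Proposition 4.

**Lower bound in (a).** This is the usual sparse regression argument (cf. Raskutti et al., 2011). Take $x\sim N(0,I)$, $\widehat S(x)=x$, $f(t)=t$ and standard normal noise. There is a $c$-separated set of $(s-1)$-sparse unit vectors $v\in\mathbb R^{d-1}$ whose log-cardinality is at least $cs\ln(ed/s)$. The indices $(\sqrt{1-t^2},tv)$ are then $ct$-separated, and their pairwise Kullback–Leibler divergences are at most $2nt^2$. Apply Fano's lemma, or the two-point bound if the cardinality is bounded, with $t^2$ a small multiple of $\kappa_n$.

**Part (b).** We use a rapidly oscillating nuisance, a device familiar from Ritov and Bickel (1990). Let $\varphi$ be the standard normal density. For a large integer $\omega$ and $\gamma\in[1,2]$, put
$$f(t)=\gamma\cos(\omega t)+\omega^{-1/2}t,\qquad q(t)\propto\varphi(t)\exp\Big(-\mu_0\int_0^tf\Big).$$
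Uniformly in $t$ and $\gamma$, the density $q$ is $1+O(1/\omega)$ times the centered normal density with variance $(1+\mu_0\omega^{-1/2})^{-1}$. Hence
$$\int f^2q=\gamma^2/2+O(1/\omega),\qquad\int tfq=\omega^{-1/2}+O(1/\omega)>0 .$$
By continuity we can choose $\gamma=\gamma_\omega$ so that $\int f^2q=1$. Then $\gamma_\omega\to\sqrt2$.

Given any admissible $\alpha$, let $\alpha^\top x$ have density $q$. Let the orthogonal component and the noise be independent and standard normal. Then
$$S(x)=x+\mu_0f(\alpha^\top x)\,\alpha .$$
The estimate $\widehat S(x)=x$ has error exactly $\mu_0\le\phi$, and $\mu=\mu_0+\int tfq\ge\mu_0$. Assumption 3 holds because $q\le2\varphi$. Integration by parts gives $\int t^2q=1-\mu_0\int tfq\le1$, so Assumption 4 holds as well.

Draw $\omega$ uniformly from $\{N+1,\dots,2N\}$. For almost every $(x_1,\dots,x_n)$, the numbers $1,\alpha^\top x_1/2\pi,\dots,\alpha^\top x_n/2\pi$ are linearly independent over $\mathbb Q$. By Weyl's theorem, the vectors $(\omega\alpha^\top x_i)_{i\le n}$ are then equidistributed modulo $2\pi$. As $N\to\infty$, the mixture density of the sample therefore converges almost everywhere to
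$$\prod_{i=1}^n\frac{e^{-\|x_i\|^2/2}}{(2\pi)^{d/2}}\cdot\frac1{2\pi}\int_0^{2\pi}\varphi(y_i-\sqrt2\cos u)\,du .$$
This is a probability density that does not depend on $\alpha$. By Scheffé's lemma, the convergence holds in total variation.

We may project any estimator onto the unit ball, which makes its loss bounded. Since $\|\widehat\alpha-\alpha\|^2+\|\widehat\alpha+\alpha\|^2\ge2$, comparing the mixtures for $\alpha$ and $-\alpha$ gives $\mathcal R\ge1$. The zero estimator gives equality. $\square$

### I.7 Proof of Theorem 2

**Upper bound.** We may assume $\kappa_n<1$. Let $\widehat M=\widetilde{\mathbb E}(y\widehat S)$. By (1) and Cauchy–Schwarz, $\|\mathbb E\widehat M-\mu\alpha\|\le\phi$. The truncated vector is within $2\max_{|I|\le2s}\|(\widehat M-\mu\alpha)_I\|$ of $\mu\alpha$. Bernstein's inequality, applied on a $1/2$-net of the unit sphere of each support, gives
$$\mathbb E\max_{|I|\le2s}\|(\widehat M-\mathbb E\widehat M)_I\|^2\le C\kappa_n .$$
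Normalization multiplies the error by at most $2/\mu_0$.

**Lower bound.** The bound $c\kappa_n$ from Section I.6 holds for all $\phi$ and $R$. For the other term we construct two mixtures.

*Construction.* Let $0<\tau\le1/4$, let $N$ be large, and let $L\ge C\sqrt{\ln(N/\tau)}$ for a large absolute $C$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. Put $\chi_j(t)=\chi(t/L-j)$ and
$$\widehat S(x)=\Big(\sum_{j\in\mathbb Z}\chi_j(x_1)(x_1-jL),\ x_2,\dots,x_d\Big)^\top .$$
Let $J$ be uniform on $\{0,\dots,N-1\}$, $Z\sim N(0,I)$ and $\epsilon\sim N(0,1)$, independently. For $\sigma=\pm1$ and $\beta\in\mathbb R^N$, define
$$x=Z+JLe_1+\sigma\tau\beta_Je_2,\qquad y=F(x_1+\sigma\tau x_2)+\epsilon,$$
$$F(t)=\frac12\sum_{j=0}^{N-1}\chi_j(t)\{t-jL-(1+\tau^2)\beta_j\}.$$
The index is $\alpha_\sigma=(e_1+\sigma\tau e_2)/\sqrt{1+\tau^2}$, and $\|\alpha_+-\alpha_-\|\ge\tau$.

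*Verification of the assumptions.* Suppose that $\beta$ lies in
$$\mathcal E=\Big\{N^{-1}\sum_je^{\beta_j^2/4}\le3/2\Big\}.$$
Then $\mathbb E\beta_J^2\le2$ and $\max_j|\beta_j|\le L$. It follows that $|F'|\le C$ and $|F(x_1+\sigma\tau x_2)|\le C(|\beta_J|+|Z_1|+|Z_2|)$. Also $|\widehat S_1(x)|\le|Z_1|$, so Assumption 3 holds.

The event $\mathcal B=\{|Z_1|+|Z_2|>L/8\}$ has probability at most $Ce^{-cL^2}$. Outside it,
$$F=F^\circ:=\tfrac12(Z_1+\sigma\tau Z_2-\beta_J),\qquad F'=\tfrac12,\qquad\widehat S(x)=Z+\sigma\tau\beta_Je_2 .$$
Hence $\mathbb EF^2\le(3+\tau^2)/4+Ce^{-cL^2}\le1$ and $\mu=\sqrt{1+\tau^2}\,\mathbb EF'\ge1/3$.

For a Gaussian location mixture, $S(x)=\mathbb E(Z\mid x)$. Therefore
$$\mathbb E\|\widehat S-S\|^2\le\mathbb E\|\widehat S-Z\|^2\le2\tau^2+Ce^{-cL^2}\le4\tau^2 .$$
Finally, $\mathbb E(u^\top x)^2\le(NL)^2$ for unit $u$. The model thus belongs to $\mathcal P(\widehat S,2\tau,NL)$.

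*Distance between the mixtures.* Draw the $\beta_j$ as independent standard normal variables, conditioned on $\mathcal E$. Let $\mathbb Q_\sigma$ be the resulting law of the sample. Since $\mathbb Ee^{\beta_j^2/4}=\sqrt2<3/2$ before conditioning, $\mathbb P(\mathcal E^c)\to0$ as $N\to\infty$.

Consider the ideal experiment in which $\beta$ is not conditioned and $y=F^\circ+\epsilon$. Its law is within $\mathbb P(\mathcal E^c)+n\mathbb P(\mathcal B)$ of $\mathbb Q_\sigma$ in total variation. In this experiment, reveal the labels $J_1,\dots,J_n$. Groups with different labels are then independent.

An observation that is alone in its group is Gaussian, with
$$\operatorname{Cov}(y,x_2)=\tfrac12(\sigma\tau-\sigma\tau)=0 .$$
Its mean and its other covariances do not involve $\sigma$ either, so it contributes no divergence.

For a larger group, reveal $\beta_j$ as well. Changing $\sigma$ shifts the mean of $x_2$ by $2\tau\beta_j$ and the conditional mean of $y$ by $\tau x_2$. Each observation in the group thus contributes at most $3\tau^2$ to the expected Kullback–Leibler divergence. The expected number of such observations is at most $n^2/N$. Pinsker's inequality gives
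$$\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le\frac{2\tau n}{\sqrt N}+2\mathbb P(\mathcal E^c)+Cne^{-cL^2}.\tag{12}$$

*Choice of parameters.* By monotonicity in $R$, it suffices to treat finite $R$. Let $t^2$ be the minimum in the theorem. Take
$$L=C_1\sqrt{\ln(eR)},\qquad N=\lfloor R/L\rfloor,\qquad\tau=c_1t .$$
Choose $C_1$ large, then $c_1$ small, and then a constant $C_2$ large.

If $t^2\le C_2/n$, the bound $c\kappa_n$ already suffices. Otherwise $R\ge C_2n$ and $\tau\ge1/R$. The conditions of the construction then hold, with $2\tau\le\phi$ and $NL\le R$, and (12) is at most $1/2$. Le Cam's bound for two mixtures gives $\mathcal R\ge c\tau^2$. $\square$

### I.8 Proof of Corollary 1

**(a)** Each source sends the estimator $\widehat\alpha_i$ of Theorem 1(a). Put
$$m=\lfloor h\sqrt{n_0/\ln d}\rfloor,\qquad b_h=\min\{h^2,h\sqrt{\ln d/n_0}\}.$$
Let $\mathcal V$ be the set of averages of $m$ elements of $\{0,\pm he_1,\dots,\pm he_d\}$, with $\mathcal V=\{0\}$ if $m=0$. Then $\ln|\mathcal V|\le Cn_0b_h$.

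By Maurey's sampling argument, when $m\ge1$ each point of the $\ell_1$-ball of radius $h$ is within $h/\sqrt m$ of $\mathcal V$. In all cases, its squared distance from $\mathcal V$ is at most $2b_h$.

The target runs Algorithm 1 on the normalizations of $\widehat\alpha_i+v$, for $1\le i\le K$ and $v\in\mathcal V$. Normalization at most doubles the distance to $\alpha_0$. Apply Proposition 4 conditionally on the sources, with $t_0^2=\{1+\ln(K|\mathcal V|)\}/n_0$.

This gives the claimed bound plus $C/n_0$. The extra term is absorbed unless $K=1$ and $m=0$. In that case $b_h=h^2$, and the target returns $\widehat\alpha_1$.

**(b)** Use the construction of Section I.7 independently in each domain, with a common $\sigma$ and $\tau=\phi/4$. Since $R=\infty$, we may choose $N$ and then $L$ so large that the bounds (12), summed over the domains, total at most $1/2$. This gives $c\phi^2$.

For the second claim, let every source be a fixed Gaussian linear model with index $e_1$. Use the construction only in the target, with $\tau=\min(h,\phi)/4$. Then $\|\alpha_\sigma-e_1\|_1\le2\tau\le h$, and the same argument applies. $\square$
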